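# Digital herders and non-monotone phase diagrams in a voting model with random memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential voting between two candidates. A fraction $p$ of the voters are digital herders, who copy the majority of the last $R$ votes. The finite memory $R$ is drawn afresh for each herder from a law $\nu$. When the other voters toss fair coins, this is the Bramson–Kalikow chain, and the limit distribution of the vote ratio has one peak or two. We prove that in this case there need not be a critical value of $p$. For any two disjoint compact sets $A,B\subset(0,1)$, a single memory law gives two peaks for every $p\in A$ and one peak for every $p\in B$. In particular, adding herders can remove an information cascade. Moreover, every memory law can be approximated by laws for which both phases have positive measure in every interval of $p$. The same statements hold for non-uniqueness and uniqueness of the stationary law.

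## 1 Introduction

When people copy their predecessors, an early accident can decide the behavior of a whole population. This is an information cascade [1]. In the forecasting game of Curty and Marsili [2], two opposite collective outcomes become possible once imitators are numerous enough.

Hisakado and Mori [3] introduced a sequential model of this effect. A fraction $p$ of the voters follow the majority of the last $r$ votes. The others choose the correct candidate independently with probability $q$. For $r=\infty$ they solved the model exactly: the limit distribution of the vote ratio splits into two peaks at $p_c=1-1/(2q)$. For finite $r\ge3$ they proposed a critical point on the basis of mean field theory and simulations, and left its determination open. With a fixed finite $r$, however, the votes form an ergodic Markov chain and the two states are only metastable [4, 5]. A true transition with finite memories requires memories of unbounded length.

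We therefore let each herder draw a finite memory from a law $\nu$. We shall see that two peaks can then occur only at $q=1/2$. This case is the model with which Bramson and Kalikow [6] showed that a continuous positive transition rule can have several stationary laws, or $g$-measures. Explicit sufficient conditions for non-uniqueness appear in [7, 8], and a related model is treated in [9]. Square summable tails of $\nu$ give uniqueness [10].

These works find memory laws for which one phase or the other occurs. The question of [3] is different: the memory is fixed and $p$ varies. Gallo and Takahashi [11] remark that it is unclear what plays the role of temperature in the Bramson–Kalikow model. The obvious candidate is the noise $1-p$, since the rule is symmetric and every interaction favors agreement. We know of no earlier memory law for which the phase has been shown to depend on $p$.

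Here we show that, at $q=1/2$, the phase can be prescribed freely on two disjoint compact sets of values of $p$. There are memory laws that are ordered at high noise and disordered at low noise, and laws with any finite number of prescribed alternations. A dense set of memory laws has both phases in every interval.

Non-monotone phase diagrams are known for the hard-core model on specially built graphs [12], and for a noisy cellular automaton with a specially built control layer [13]. In the present model the rule is plain majority, and only the distribution of the memory is chosen.

Section 2 defines the model and states the results. Section 3 collects estimates for bounded memory, and section 4 determines the limit distribution of the votes. Section 5 analyzes the addition of two long windows. Section 6 constructs the phase diagrams, and section 7 concludes. Two derivations are given in the appendices.

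## 2 Model

Write $X_t=+1$ if voter $t$ chooses candidate $C_1$, and $X_t=-1$ for $C_0$. Put $S_t=X_1+\dots+X_t$. Fix $p\in(0,1)$, $q\ge 1/2$, and a probability law $\nu$ on the positive integers.

With probability $1-p$, voter $t$ is independent and chooses $C_1$ with probability $q$. Otherwise the voter draws $R$ from $\nu$ and follows the majority of the last $\min(R,t-1)$ votes. Ties are broken by a fair coin. All these random choices are independent.

Unless stated otherwise, $q=1/2$. With an infinite past the rule is

$$\mathbb P(X_t=1\mid\text{past})=\frac12+\frac p2\sum_k\nu_k\sigma_k(t),\qquad \sigma_k(t)=\operatorname{sgn}(X_{t-1}+\dots+X_{t-k}).\tag{1}$$

For $\nu$ supported on odd integers, this is the Bramson–Kalikow model with noise parameter $(1-p)/2$.

**Theorem 1.** *For every $\nu$, the ratio of votes for $C_1$ converges almost surely to a limit $Z$. If $q>1/2$, then $Z$ is a constant larger than $1/2$. If $q=1/2$, there is a number $\mu=\mu_\nu(p)\in[0,p]$ such that the law of $Z$ is*

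$$\tfrac12\delta_{(1-\mu)/2}+\tfrac12\delta_{(1+\mu)/2}.$$

*In that case (1) has a unique stationary law if and only if $\mu=0$.*

The order parameter of [3] is thus $\operatorname{Var}(Z)=\mu^2/4$. The next two theorems are the main results.

**Theorem 2.** *Let $q=1/2$, let $A,B\subset(0,1)$ be disjoint compact sets, and let $0<\delta<1$. There is a law $\nu$ on the odd positive integers such that*

$$\mu_\nu(p)\ge(1-\delta)p\quad(p\in A),\qquad \mu_\nu(p)=0\quad(p\in B).$$

On $A$ the peaks are almost at the positions $(1\pm p)/2$ found in [3] for infinite memory.

**Theorem 3.** *Let $q=1/2$, let $\nu^0$ be any memory law, let $A,B\subset(0,1)$ be disjoint countable sets, and let $0<\delta<1$. There is a law $\nu$ with $\sum_k|\nu_k-\nu^0_k|<\delta$ such that $\mu_\nu>0$ on $A$ and $\mu_\nu=0$ on $B$. It can be chosen so that both $\{\mu_\nu>0\}$ and $\{\mu_\nu=0\}$ have positive Lebesgue measure in every open subinterval of $(0,1)$.*

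For example, $\nu^0$ may be the fixed memory $r$ of [3].

## 3 Estimates for bounded memory

A *profile* is a finitely supported sequence $w=(w_k)_{k\ge1}$ of nonnegative weights with total $|w|\le1$. Let $r\ge1$ bound its support. Let $(U_t)_{t\in\mathbb Z}$ be independent and uniform on $[-1,1]$. For a *field* $f$ with $|w|+|f|\le1$, a $(w,f)$-*chain* obeys

$$X_t=+1\iff U_t<p\Big(\sum_kw_k\sigma_k(t)+f\Big).\tag{2}$$

All processes below use the same $U$. Put $\kappa=2/(1-p)$. Given any past, each vote has probability at least $1/\kappa$.

A *reset* is a run of $r$ times with $U_t<-p$. It forces $r$ plus votes and erases the past. Resets define the stationary $(w,f)$-chain $Y^f$ as a function of $U$. This chain is ergodic, increasing in $f$, and decreasing in each $U_t$.

We often regard long windows as a time-dependent part of the field. Suppose a sequence obeys (2) with fields $f_t\ge x$, and dominates a $(w,x)$-chain at $r$ consecutive times. Then it continues to dominate that chain. We also use Harris's inequality: events that are all increasing, or all decreasing, in $U$ are positively correlated.

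Let $M_w(f)=\mathbb EY^f_0$. For $f>0$, let $\pi^w_L(f)$ be the probability that the first $L$ votes of the $(w,f)$-chain, started from the all-plus past, have sum at most $0$. Define

$$I_w(f)=-\lim_{L\to\infty}\frac1L\log\pi_L^w(f).$$

Giving all the unused weight to the field produces two functions of $p$:

$$F_w=M_w(1-|w|),\qquad J_w=I_w(1-|w|).$$

The second is used only when $|w|<1$.

**Lemma 1.** *Let $f>0$.*

(a) *$M_w(f)\ge pf$. A stationary ergodic sequence of signs with mean $M>0$ has all its partial sums positive with probability $M$.*

(b) *The limit $I_w(f)$ exists locally uniformly in $(p,f)$, is continuous, and satisfies $\pi^w_L(f)\le e^{-LI_w(f)}$. From any past, $L$ votes have sum at most $0$ with probability at most $\kappa^r\pi^w_L(f)$.*

(c) *If $d>0$ and $|w|+f+d\le1$, then $\pi^w_L(f+d)\le\pi^w_L(f)^{1+pd}$.*

(d) *Suppose the chains started from all pasts agree after a time of mean at most $T$, where $T\ge1$. Then $I_w(f)\ge(pf)^3/(40T)$. In particular, $I_w(f)>0$ always.*

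(e) *For the $(w,-f)$-chain started from the all-minus past, every suffix of the first $L$ votes has nonnegative sum with probability at least $\pi^w_L(f)/(L\kappa^{2r})$.*

(f) *If $|w|<1$, then $J_{sw}(p)$ is real analytic in $(s,p)\in[0,1]\times(0,1)$. For the zero profile, $F_0(p)=p$ and $J_0(p)=-\frac12\log(1-p^2)$.*

The proof is in Appendix A.

## 4 Limit distribution of the votes

We prove Theorem 1. The monotone approximation is standard [7, 14]. The use of record times follows the regeneration method for transient random walks [15].

Let $\nu^N$ be the restriction of $\nu$ to $[1,N]$, and let $Y^{(N)}$ be the stationary $(\nu^N,1-|\nu^N|)$-chain. These chains decrease with $N$ to a stationary ergodic sequence $Y^{(\infty)}$ of mean

$$\mu_\nu(p)=\lim_{N\to\infty}F_{\nu^N}(p).\tag{3}$$

After a reset of length $N$, any voting sequence lies below $Y^{(N)}$, whether its past is empty or infinite. By this and symmetry,

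$$-\mu\le\liminf S_t/t\le\limsup S_t/t\le\mu.\tag{4}$$

The thresholds in (2) converge as $N\to\infty$, and $U_t$ is independent of the past and has no atoms. Hence $Y^{(\infty)}$ obeys (1). Every stationary law lies stochastically between its law and the reflected law. Uniqueness is therefore equivalent to $\mu=0$. In that case (4) also gives $Z=1/2$.

Suppose $\mu>0$. Let $W$ follow (1) from the all-plus past. It is the limit of the truncated chains started from that past, so $W\ge Y^{(\infty)}$. By (4), its average tends to $\mu$. By Lemma 1(a), all its partial sums are positive with probability at least $\mu$.

Now start from the empty past. Suppose $u\ge1$ is a record time, with $S_u>S_s$ for all $0\le s<u$. Start $W$ at time $u$. If its partial sums stay positive, then $X=W$ after $u$, because every window reaching back before $u$ has positive sum in both sequences. Downward records are symmetric.

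Thus, at every record time, the event $\{S_t/t\to\mu\}\cup\{S_t/t\to-\mu\}$ has conditional probability at least $\mu$. Arbitrarily long resets occur, so $S_t$ is unbounded and there are infinitely many records. By Lévy's zero–one law the event has probability one. Symmetry gives the weights $1/2$.

For $q>1/2$, add $(1-p)(2q-1)$ to every threshold. Resets, monotonicity and the proof of Lemma 1(a) are unaffected. Make all herders with $R>N$ vote minus. For large $N$ this lower comparison chain has positive field, and hence positive mean. So $S_t\to+\infty$ and the upper limit chain has positive mean. The argument at upward records shows that $S_t/t$ converges almost surely to that mean. ∎

## 5 Effect of two long windows

We first give bounds that are explicit in the range $r$ of the old profile.

**Lemma 2.** *Let $m\ge r$ be odd and let $n$ be an odd multiple of $m$. Let $b,f\ge0$, $g=a-b-f>0$, and $|w|+a+b+f\le1$. Put*

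$$v=w+a\delta_m+b\delta_n,\qquad\beta=\kappa^r\pi^w_m(g),\qquad T=\frac{2\kappa^{2r}}{pg}\Big(\frac{m^2\kappa^{2r}}{\pi^w_m(a+b-f)}+2n\Big).$$

*Assume $n\beta\le1/4$, and write $Y^x$ for the stationary $(w,x)$-chain.*

(a) *There is a time $\tau\ge n$ with $\mathbb E\tau\le T$ such that every $(v,f)$-chain started at time $0$ agrees with $Y^{a+b+f}$ on $(\tau-n,\tau]$.*

(b) *$M_v(f)\ge M_w(a+b+f)-6\,[\kappa^rT\,\pi^w_m(a+b+f)]^{1/2}$.*

(c) *If $f>0$, then $\pi_L^v(f)\ge\kappa^{-m}e^{-2\beta L}$ for every multiple $L$ of $m$, and*

$$\frac{(pf)^3}{40T}\le I_v(f)\le2\beta.\tag{5}$$

*Proof.* (a) Regard a $(v,f)$-chain $X$ as a chain with profile $w$ and field $a\sigma_m+b\sigma_n+f$. This field is always at least $-(a+b-f)$, and it is at least $g$ when $\sigma_m=1$.

In successive blocks of length $m$, run a fresh $(w,-(a+b-f))$-chain from the all-minus past. It lies below $X$. Wait for a block in which all its suffix sums are nonnegative, and let $u$ be the end of that block. By Lemma 1(e), the mean wait is at most $m^2\kappa^{2r}/\pi_m^w(a+b-f)$.

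Start a $(w,g)$-chain $W$ at time $u$ from the all-plus past. Require the following:

- $(u,u+r]$ and $(u+n,u+n+r]$ are resets;
- the first $m$ partial sums of $W$ are positive;
- any $m$ consecutive votes of $W$ in $(u,u+2n]$ have positive sum.

By Harris's inequality and Lemma 1(a,b), these hold together with probability at least $\kappa^{-2r}pg(1-\beta)^{2n}\ge\kappa^{-2r}pg/2$.

On this event, induction gives $X\ge W$ and $\sigma_m=1$ throughout $(u,u+2n]$. The first window has a nonnegative odd sum. A window straddling $u$ consists of a nonnegative suffix and a positive partial sum. Later windows are covered by the third requirement.

An $n$-window is a union of $m$-windows, so $\sigma_n=1$ on $(u+n,u+2n]$. The field there is $a+b+f$, and the second reset gives $X=Y^{a+b+f}$ on that interval. If the attempt fails, start again at time $u+2n$. Wald's identity gives $\mathbb E\tau\le T$.

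(b) Take $X$ stationary, and put $\beta_+=\kappa^r\pi_m^w(a+b+f)$. Suppose $\tau\le L$ and every $m$-window of $Y^{a+b+f}$ in $(0,L]$ has positive sum. Then the agreement in (a) lasts until $L$. Hence

$$\mathbb P(X_L\ne Y_L^{a+b+f})\le T/L+L\beta_+.$$

Take $L=\lceil(T/\beta_+)^{1/2}\rceil$.

(c) Require that $U_t\ge p$ for $1\le t\le m$, and that every $m$-window of $Y^{-g}$ in $(0,L]$ has negative sum. By Harris's inequality this has probability at least $\kappa^{-m}(1-\beta)^L$. The field is at most $-g$ when $\sigma_m=-1$, so induction gives $X\le Y^{-g}$ on $(0,L]$. The sum of these $L$ votes is then negative.

This proves the bound on $\pi^v_L(f)$ and the upper bound in (5). The lower bound follows from (a) and Lemma 1(d). ∎

Here is the idea of the next step. The sign of a long window $m$ lasts for a time of about $e^{mJ_w(p)}$. Add a second window of length $n\approx e^{cm}$. Where $J_w(p)<c$, it averages over many sign changes and amplifies a very weak field. Where $J_w(p)>c$, it only repeats the sign of the first window, and the weak field has almost no effect. The values of $p$ with the more stable local majority are thus the ones that lose long-range order.

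Call compact sets $K_1,\dots,K_k\subset(0,1)$ *stacked for $w$* if

$$\max_{K_i}J_w<\min_{K_{i+1}}J_w\qquad(1\le i<k).$$

Empty sets are ignored. An *extension* of $w$ is a profile obtained by adding weights at odd integers beyond the support of $w$.

**Proposition 3.** *Let $|w|<1$ and let $K_1,\dots,K_k$ be stacked for $w$. Fix $0\le j\le k$ and $\delta>0$, and put $P=\bigcup_{i\le j}K_i$ and $Q=\bigcup_{i>j}K_i$. There is an extension $v$ with $0<1-|v|<\delta$ such that:*

1. *$K_1,\dots,K_j,K_k,K_{k-1},\dots,K_{j+1}$ are stacked for $v$;*
2. *$F_v\ge F_w-\delta$ on $P$;*
3. *at our choice, either $F_v\ge F_w-\delta$ on $Q$, or $F_v\le\delta$ on $Q$.*

*Proof.* Write $J=J_w$ and $h=1-|w|$. Choose $c>0$ with $J<c$ on $P$ and $J>c$ on $Q$. Choose $\varepsilon>0$ so that $J\ge10\varepsilon$ and $|J-c|\ge10\varepsilon$ on $P\cup Q$, and every gap in the stack exceeds $30\varepsilon$. By continuity, choose $0<\eta<\min(h/4,\delta)$ with $I_w(h-2\eta)\ge J-\varepsilon$ on $P\cup Q$.

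Let $m\to\infty$ through odd integers, and let $n$ be the least odd multiple of $m$ above $e^{cm}$. Set

$$f=\eta/3\ \text{ or }\ f=e^{-4\varepsilon m},\qquad a=h-\eta,\qquad b=\eta-f,\qquad v=w+a\delta_m+b\delta_n.$$

Then $1-|v|=f$. The two values of $f$ give the two choices in assertion 3. All estimates below are uniform on $P\cup Q$. By Lemma 1(b) and monotonicity,

$$e^{-m(J+o(1))}\le\pi_m^w(x)\le e^{-m(J-\varepsilon)}\qquad(h-2\eta\le x\le h).\tag{6}$$

**(1) The case $p\in Q$.** Apply Lemma 2 directly. By (6),

$$\beta\le\kappa^re^{-m(J-\varepsilon)},\qquad n\beta\to0,\qquad T\le e^{m(J+o(1))}.$$

For large $m$, (5) gives

$$\Big|\frac1m\log\frac1{J_v}-J\Big|\le13\varepsilon.\tag{7}$$

If $f=\eta/3$, Lemma 1(c) gives

$$T\pi_m^w(h)=O\big(m^2\pi_m^w(h-2f)^{2pf}+n\pi_m^w(h)\big)\to0.$$

Hence $F_v\ge F_w-o(1)$ by Lemma 2(b). For the other choice, Appendix B proves that

$$f=e^{-4\varepsilon m}\quad\Longrightarrow\quad F_v\to0\ \text{ uniformly on }Q.\tag{8}$$

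**(2) The case $p\in P$.** Add the windows one at a time. To add a single window, use Lemma 2 with the two lengths equal and the second weight zero.

First consider $w'=w+a\delta_m$ with a field $x\in[\eta/3,\eta]$. By (6) and Lemma 2(c),

$$I_{w'}(x)\ge e^{-m(J+o(1))},\qquad-\log\pi_n^{w'}(x)\le m\log\kappa+2n\kappa^re^{-m(J-\varepsilon)}.$$

Therefore $D=-\log\pi_n^{w'}(\eta-2f)$ satisfies

$$e^{m(c-J-o(1))}\le D\le e^{m(c-J+\varepsilon+o(1))}.\tag{9}$$

At $x=\eta$, Lemmas 2(b) and 1(c) also give

$$M_{w'}(\eta)\ge F_w-O\big(m\,\pi_m^w(h-2\eta)^{p\eta}\big)=F_w-o(1).\tag{10}$$

Next add the window $n$ with weight $b$ to $w'$, with field $f$. The old range is now $m$, and $b-f=\eta-2f$. The constants of Lemma 2 are $\beta'=\kappa^me^{-D}$ and $T'=e^{D+O(m)}$. In particular $n\beta'\to0$. By (5), $\log(1/J_v)=D+O(m)$. For large $m$, (9) gives

$$\Big|\frac1m\log\log\frac1{J_v}-(c-J)\Big|\le2\varepsilon.\tag{11}$$

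By Lemma 1(c),

$$\kappa^mT'\pi_n^{w'}(\eta)\le\exp\big(O(m)-2pfD\big).$$

This tends to zero because $fD\ge e^{5\varepsilon m}$ for large $m$. Lemma 2(b) and (10) give $F_v\ge F_w-o(1)$.

Finally, (11) preserves the order of the sets in $P$, and (7) reverses the order of those in $Q$. The function $J_v$ is doubly exponentially small on $P$ and only exponentially small on $Q$. This proves assertion 1. ∎

## 6 Phase diagrams

Proposition 3 reverses any top portion of the stack. Such reversals produce every ordering, as in pancake sorting [16]. To put a set in the lowest position not yet fixed, reverse once to bring it to the top, and once more to bring it to that position.

**Corollary 4.** *Let $|w|<1$ and let finitely many compact sets be stacked for $w$. Let $A$ be the union of some of them and $B$ the union of the others. For every $\delta>0$ there is an extension $v$ with $0<1-|v|<\delta$ such that $A,B$ are stacked for $v$, and*

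$$F_v\ge F_w-\delta\ \text{ on }A,\qquad F_v\le\delta\ \text{ on }B.$$

*Proof.* Move the sets of $A$ to the bottom by finitely many reversals. Use the first choice in assertion 3, with total loss below $\delta/2$. Then apply Proposition 3 with $P=A$, $Q=B$, tolerance $\delta/2$, and the second choice. ∎

**Proof of Theorem 2.** Since $A$ and $B$ are disjoint and compact, $A\cup B$ splits into finitely many compact sets, ordered from left to right, each contained in $A$ or in $B$. These are stacked for $w_0=0$, because $J_0$ is strictly increasing.

Apply Corollary 4 repeatedly, with tolerances $\delta_k$ such that $\sum_k\delta_k$ is finite and at most $\delta p$ for all $p\in A$. We obtain successive extensions $w_k$ with $|w_k|\to1$. They are restrictions of one probability law $\nu$ on the odd integers.

On $A$ we have $F_{w_k}\ge p-\sum_i\delta_i\ge(1-\delta)p$. On $B$ we have $F_{w_k}\le\delta_k\to0$. The theorem follows from (3). ∎

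**Proof of Theorem 3.** Enlarge $A$ and $B$ to disjoint dense countable sets, and list their points as $p_1,p_2,\dots$. Start with a profile $w_0\le\nu^0$ such that $1-\delta/4<|w_0|<1$, and with $A_0=B_0=\emptyset$.

Before step $k$ we have a profile $w_{k-1}$ and compact sets $A_{k-1},B_{k-1}$ stacked for it. They contain, respectively, the points of $A$ and of $B$ among $p_1,\dots,p_{k-1}$. The step has three parts.

*(i) Separate the values.* For $i\ne j$, the function $s\mapsto J_{sw_{k-1}}(p_i)-J_{sw_{k-1}}(p_j)$ is analytic and nonzero at $s=0$, by Lemma 1(f). So there are $s_k<1$ arbitrarily close to $1$ such that, for $w=s_kw_{k-1}$, the values $J_w(p_1),\dots,J_w(p_{k+1})$ are distinct. For $s_k$ close to $1$, the two sets remain stacked.

*(ii) Insert an interval.* The function $J_w$ is analytic and nonconstant, so its level sets are null. Delete from $A_{k-1}\cup B_{k-1}$ the points with $|J_w-J_w(p_k)|<2\rho$. Choose $\rho>0$ so small that none of $p_1,\dots,p_{k-1}$ is deleted, and the deleted measure is at most $2^{-k}|E_j|$ for each earlier interval $E_j$.

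Let $E_k\subset(0,1)$ be a closed interval around $p_k$, of length in $(0,1/k)$, on which $|J_w-J_w(p_k)|\le\rho$. The remaining old points form at most four compact sets that can be stacked together with $E_k$. Define $A_k,B_k$ by adding $E_k$ to the class to which $p_k$ belongs.

*(iii) Apply Corollary 4.* The function $F_{w_{k-1}}$ is positive, and $F_{sw_{k-1}}(p)$ is continuous in $(s,p)$. With $s_k$ close to $1$ and a small tolerance, we therefore obtain an extension $w_k$ of $w$ for which $A_k,B_k$ are stacked, $0<1-|w_k|<2^{-k}$, and

$$F_{w_k}\ge(1-2^{-k})F_{w_{k-1}}\ \text{ on }A_k\cap A_{k-1},\qquad F_{w_k}\le2^{-k}\ \text{ on }B_k.\tag{12}$$

Put $\theta_k=\prod_{j>k}s_j$. We also choose the factors so close to $1$ that $\theta_0>1-\delta/4$ and

$$|F_{\theta_kw_k}-F_{w_k}|\le2^{-k}\quad\text{on }A_k\cup B_k.\tag{13}$$

This can be arranged by finitely many conditions on each factor, all known before it is chosen.

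The profiles converge coordinatewise to a sequence $\nu$, which equals $\theta_kw_k$ up to the largest window of $w_k$. Hence $|\nu|=1$, and

$$\sum_i|\nu_i-\nu^0_i|\le2(1-\theta_0|w_0|)<\delta.$$

By (3), (12) and (13), $\mu_\nu(p)>0$ if $p\in A_k$ for all large $k$, and $\mu_\nu(p)=0$ if $p\in B_k$ for all large $k$. Each $p_j$ stays in its class forever, and so does at least half of $E_j$ in measure. Every open interval contains intervals $E_j$ of both classes. ∎

## 7 Concluding Remarks

For digital herders with finite random memory, a permanent cascade requires unbiased independent voters. In that case the fraction of herders need not order the phases. For instance, Theorem 2 gives one memory law with two peaks throughout $0.01\le p\le0.49$ and one peak throughout $0.51\le p\le0.99$. It gives another law with the opposite behavior. By inner regularity of Lebesgue measure, it also shows that any measurable subset of $(0,1)$ is a two-peak region up to an error of arbitrarily small measure.

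Thus the Bramson–Kalikow model has no general counterpart of the monotonicity in temperature that holds for the ferromagnetic Ising model.

The constructions use very rapidly growing windows and say nothing about regular memory laws such as power laws. Theorem 2 also leaves the phase outside $A\cup B$ undetermined. By (3), $\mu_\nu$ is a decreasing limit of continuous functions, so the two-peak region is always a countable union of compact sets. We do not know which such sets occur exactly, or whether an interval $(p_c,1)$ with $0<p_c<1$ is among them.

## Appendix A. Proof of Lemma 1

**(a)** At zero field every $\sigma_k$ has stationary mean zero. For $f>0$ these means are nonnegative by monotonicity. Taking expectations in (2) gives $M_w(f)\ge pf$.

For the second claim, the partial sums grow with speed $M$. The times $t$ with $S_s>S_t$ for all $s>t$ are the last visits to successive levels, so they have density $M$. Apply the ergodic theorem.

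**(b)** The all-plus past minimizes the probability of a nonpositive sum. Hence $\pi_{L+L'}\ge\pi_L\pi_{L'}$. Fekete's lemma gives the limit and the bound.

Transition probabilities are at least $1/\kappa$. The functions $L^{-1}\log\pi_L$ are therefore locally Lipschitz in $(p,f)$, uniformly in $L$. This gives local uniform convergence and continuity. Changing the past alters at most $r$ factors in the probability of a word, each by a ratio of at most $\kappa$.

**(c)** We adapt the proof of [17, Theorem 2.38]. Put $\gamma=1+pd$. Given a history, let $y$ be the probability of a minus vote at field $f$. At field $f+d$ it is $y-pd/2$. This is at most $y^\gamma$, because

$$y-y^\gamma\le pd\,y\log(1/y)\le pd/e.$$

We prove the inequality for conditional probabilities by backward induction. Let $\alpha_-\ge\alpha_+$ be the conditional probabilities of the event at field $f$ after a minus and a plus vote. By the induction hypothesis, the conditional probability at field $f+d$ is at most

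$$y^\gamma\alpha_-^\gamma+(1-y^\gamma)\alpha_+^\gamma\le\big(y\alpha_-+(1-y)\alpha_+\big)^\gamma.$$

The last inequality holds because the convex function $x^\gamma$ gains at least as much over an interval of length $y(\alpha_--\alpha_+)$ starting at $\alpha_+$ as over one starting at $y\alpha_+$.

**(d)** Put $k=\lceil4T/(pf)\rceil\le5T/(pf)$. By comparison with the stationary chain, the sum of $k$ votes from the all-minus past has mean at least $kpf-2T\ge kpf/2$. Successive block sums of any $(w,f)$-chain dominate independent copies of this sum. Hoeffding's inequality gives $\pi_{jk}\le e^{-j(pf)^2/8}$, and the bound follows. The first reset has finite mean, so some finite $T$ always works.

**(e)** We use the cyclic rotation argument of [18]. By symmetry, the words with nonnegative sum have total probability $\pi_L^w(f)$. Cut such a word at a maximum of its partial sums and exchange the two pieces. Every suffix of the new word has nonnegative sum.

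Only the first $r$ transition probabilities in each piece can change. The new word therefore has at least $\kappa^{-2r}$ times the probability of the old one. Each word has at most $L$ preimages.

**(f)** Take the transition matrix of the $(sw,1-s|w|)$-chain on $\{\pm1\}^r$, and weight a new vote $x$ by $e^{\lambda x}$. The matrix is primitive, so the logarithm $\Lambda(\lambda)$ of its Perron eigenvalue is analytic in $(\lambda,s,p)$. The two constant words give $\Lambda(\lambda)\ge|\lambda|-\log\kappa$.

The derivative $\Lambda''$ is the asymptotic variance of the sum of votes in the tilted chain. It could vanish only if all cycles of the state graph had the same average vote. The all-plus and all-minus loops exclude this. Thus $\Lambda$ has a unique nondegenerate minimum, which is analytic in $(s,p)$ by the implicit function theorem.

The average vote satisfies a large deviation principle whose rate function is the Legendre transform of $\Lambda$ [19, Theorem 3.1.2]. Its mean is positive, so $J_{sw}=-\min\Lambda$. For the zero profile the votes are independent with mean $p$, and $\Lambda=\log(\cosh\lambda+p\sinh\lambda)$. This gives the stated formulas. ∎

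## Appendix B. Derivation of (8)

We keep the notation of Proposition 3, with $p\in Q$ and $f=e^{-4\varepsilon m}$. Put

$$g=h-2\eta,\qquad\beta=\kappa^r\pi_m^w(g),\qquad L=\lceil e^{m(J+\varepsilon)}\rceil,\qquad\ell=m^4.$$

Note that $g$ does not depend on $m$. By (6) and $J-c\ge10\varepsilon$,

$$n\beta\to0,\qquad Ln\beta^2\to0,\qquad(1+L\beta)\ell f\to0.\tag{14}$$

Let $X$ and $X'$ be the $(v,f)$-chain and the $(v,0)$-chain, both started at time $0$ from the all-plus past. Monotonicity gives $F_v\le\mathbb EX_L$.

By Lemma 2(a) at zero field, $X'$ joins the stationary $(v,0)$-chain after a time of mean at most $e^{m(J+o(1))}=o(L)$. That chain has mean zero, so $\mathbb EX'_L\to0$. It remains to prove that $\mathbb P(X_L\ne X'_L)\to0$.

Let $Y^{\pm g}$ be the stationary $(w,\pm g)$-chains. We use three definitions.

- A time $t$ is *bad* if the sum of $Y^g$ over $[t-m,t)$ is negative, or the sum of $Y^{-g}$ there is positive. This has probability at most $2\beta$.
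- A chain is *settled at $t$ with sign $+$* if it dominates $Y^g$ on $[t-m,t)$. It is settled with sign $-$ if it lies below $Y^{-g}$ there.
- A time $t$ is a *defect* if $U_t\in\Delta$. Here $\Delta$ is the union of the intervals $[py,p(y+f))$ over the possible values $y$ of $\sum_kv_k\sigma_k$. There are at most $4\cdot3^r$ such values.

For both $X$ and $X'$, the field acting on the profile $w$ is at least $g$ when $\sigma_m=1$, and at most $-g$ when $\sigma_m=-1$. So if either chain is settled at a time $t$ that is not bad, then $\sigma_m(t)$ has the sign with which it is settled, and it remains so settled at $t+1$. Also, if all window signs of the two chains agree at a time that is not a defect, their votes agree.

**(1) Four typical events.** Each of the following has probability tending to one, uniformly on $Q$.

*(G1) Any $m^2$ consecutive times in $[-2m^2,L]$ contain a reset of length $r$.*

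The failure probability is $O(L)(1-\kappa^{-r})^{\lfloor m^2/r\rfloor}$, and $L=e^{O(m)}$.

*(G2) For each $1\le t\le L$, the chain $X$ is settled at some time in $[t,t+\ell]$.*

Let $S$ denote the partial sums of $X$. Call $u$ *extreme* if $S_u$ is a maximum or a minimum of $S$ on $[u-m,u]$.

Any $m(m+1)$ consecutive times contain an extreme time. Otherwise, divide them into $m+1$ blocks of length $m$. The maximum of $S$ on each block after the first would be strictly below that on the preceding block, and the minimum strictly above. This is impossible, since the range on the first block is less than $m$.

At an extreme time $u$, the suffix sums of the last $m$ votes are all nonnegative or all nonpositive. In the first case, argue as in Lemma 2(a). Require a reset just after $u$, and $m$ positive partial sums of the $(w,g)$-chain $W$ started at $u$ from the all-plus past. This has conditional probability at least $\kappa^{-r}pg$. It gives $X\ge W\ge Y^g$ on $(u,u+m]$, so $X$ is settled at $u+m+1$. The second case is symmetric.

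Thus, given the past, any $2m^2$ consecutive times contain a settled time with probability at least $\kappa^{-r}pg$. The failure probability of (G2) is at most $L(1-\kappa^{-r}pg)^{\lfloor m^2/2\rfloor}$.

*(G3) No bad time lies in $[1,4n]\cup[L-4n,L]$, and no two bad times in $[1,L]$ have distance in $[\ell,4n]$.*

The first part fails with probability $O(n\beta)$. For the second, consider the event that $t$ is bad and $[t-m-m^2,t-m)$ contains a reset. It depends only on $U$ in $[t-m-m^2,t)$. Two such events at distance at least $\ell$ are independent. On (G1) they account for all bad times in $[1,L]$. So the second part fails, while (G1) holds, with probability $O(Ln\beta^2)$. Now use (14).

*(G4) No defect lies within distance $2\ell$ of $L$ or of a bad time in $[1,L]$.*

The possible thresholds of $Y^{\pm g}$ cut $[-1,1]$ into finitely many cells. Their lengths are bounded below, uniformly in $m$ and $p\in Q$. The bad times are determined by the cells containing the variables $U_s$. Given all these cells, each $U_s$ is uniform in its own cell, so $s$ is a defect with probability $O(f)$. The failure probability is $O((1+L\beta)\ell f)$, which tends to zero by (14).

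**(2) Agreement on these events.** Assume (G1)–(G4), and take $m$ so large that $n/m>4\ell+2$. By (G3), the bad times in $[1,L]$ form clusters of diameter less than $\ell$, more than $4n$ apart. Let $t_1<\dots<t_k$ be the first times of the clusters, and put $t_{k+1}=L$.

We show by induction that for each $j\le k+1$ there is $s_j\le t_j-2n$ such that both chains are settled at $s_j$ with the same sign, and $[s_j,t_j)$ contains no bad time. For $j=1$ take $s_1=1$.

Given $s_j$, both chains keep that value of $\sigma_m$ throughout $[s_j,t_j)$. At times in $[s_j+n,t_j)$, their $n$-window sums therefore have the same sign and absolute value at least $n/m$. These sums change by at most $2$ per step. So the common value of $\sigma_n$ persists through time $t_j+2\ell$.

By (G1), a reset occurs among the first $m^2$ times of $[t_j-\ell,t_j)$. After it, the chains share their last $r$ votes as well as $\sigma_m$ and $\sigma_n$. By (G4), they vote alike until time $t_j-1$. They then share their last $m$ votes, so their values of $\sigma_m$ stay equal even at bad times. Using (G4) again, we obtain

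$$X=X'\quad\text{on }[t_j-m,\ t_j+2\ell].\tag{15}$$

If $j\le k$, then (G2) gives a time $s_{j+1}\in[t_j+\ell,t_j+2\ell]$ at which $X$ is settled. By (15), $X'$ is settled there with the same sign. This time lies after the $j$th cluster and at least $2n$ before $t_{j+1}$, which completes the induction.

For $j=k+1$, (15) gives $X_L=X'_L$. This proves (8). ∎
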